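# The Division of Labor

Claude

*Autonomous unpublished manuscript*

## optimal bounds on the value of agreement

### Abstract

Leskes proposed to save labeled examples by taking several learning algorithms, all adequate for the same task, and making them agree. His bound depends on the complexity of an intersection of hypothesis spaces, which he did not evaluate. In this paper the worst-case value of such agreement is determined.

Let $d$ be the size of the largest set shattered by each of $L$ hypothesis spaces. It is shown that any $n$ points can be divided among the learners, without seeing labels, so that their Rademacher averages on their own shares add up to $O((d/n)^{1/(L+1)})$. Three consequences follow. First, unanimous predictions of large-margin ensembles generalize, with no independence assumption, even if every space has infinite VC dimension. Second, for fixed $L$, boosting $L$ weak learners with edge $\gamma$ to error $\varepsilon$ takes $\Theta(d/(\gamma^{L+1}\varepsilon))$ labels. Third, under arbitrary noise, a polynomial-time algorithm that calls the learners separately has excess error $O((d/n)^{1/(L+1)})$. No algorithm making subexponentially many calls does better, although the statistical optimum is $\sqrt{d/n}$. Thus each additional black-box learner costs exactly one more power of $1/\varepsilon$.

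# Chapter 1. Introduction

Two pupils study the same solved exercises and then sit the same exam. Each of them can memorize a great deal, so neither proves much by repeating the solutions. Suppose, however, that there is very little material which *both* can memorize. One may then hope to split the syllabus so that each pupil is examined only on material that she had to understand. If this is possible, an answer given by both pupils can be trusted, even by an examiner who does not know the split. We show that such a split always exists, and that it gives the best possible worst-case guarantees.

More formally, examples $(x,y)\in\mathcal X\times\{\pm1\}$ are drawn independently from a distribution $P$. There are $L\ge2$ learners, with hypothesis spaces $H^1,\dots,H^L\subseteq\{\pm1\}^{\mathcal X}$. In one *call*, learner $l$ receives points $x_i$ with real weights $w_i$, whose signs serve as labels. It returns some $h\in H^l$ that maximizes the *edge* $\sum_i w_ih(x_i)$. An *ensemble* is an element of $\operatorname{conv}H^l$.

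The diversity of the learners is measured by the size $d$ of the largest set that all the spaces shatter. This number can be far smaller than the individual VC dimensions. For example, let $H^1$ consist of the classifiers of the plane that increase in both coordinates. Let $H^2$ consist of those that increase in the first coordinate and decrease in the second. Both have infinite VC dimension, yet $d=1$.

Our main structural result is the division theorem (Theorem 8). It leads to the following three results.

1. **Unanimous answers generalize** (Theorem 10). If $L$ ensembles all have margin $\theta$ on $n$ training examples, the probability that all of them err on a new example is $O(\theta^{-1}(d/n)^{1/(L+1)})$. The rest of their error is disagreement, which unlabeled examples can measure.

2. **The label complexity of boosting several learners** (Theorems 11, 14 and 19). If every learner is a weak learner with edge $\gamma$, the optimal number of labels is
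$$\Theta\Big(\frac{D+\log(1/\delta)}{\varepsilon}\Big),\qquad\text{where}\quad d\Big(\frac1{16\gamma}\Big)^{L+1}\le D\le d\Big(\frac{68}{\gamma}\Big)^{L+1}.$$
An efficient algorithm attains this exponent, with additional logarithmic factors.

3. **The price of agreement under noise** (Theorems 13 and 21). Fix $L$ and let $\log n\ll d\le n$. The best expected excess error attainable with polynomially many calls lies between $\frac1{72}(d/n)^{1/(L+1)}$ and $138(d/n)^{1/(L+1)}$. The lower bound persists for $e^{cd/L}$ calls, where $c>0$ is an absolute constant.

The lower bounds are worst-case statements. They require $d$ to exceed a logarithmic threshold, and they hold even with unlimited unlabeled examples.

## 1.1 Learning by agreement

Co-training [5] and its analysis through agreement [9] rely on views that are independent given the label. Leskes [21] replaced this by the assumption that all learners are adequate for the task. He bounded the error through the complexity of an approximate intersection of their spaces, and gave a boosting algorithm that encourages agreement. He left open how much is saved, and tested only two learners. Related bounds were developed for general notions of compatibility [3] and evaluated for pairs of kernel classes [25].

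Hu and Peale [18] introduced the quantity $d$, called the *mutual VC dimension*. They showed that it governs learning by agreement when computation is free. Their idea is to merge $h^1,\dots,h^L$ into one partial function, defined only where all of them agree. Together with a recent theorem of Zou [26], this gives excess error $O(\sqrt{d/n})$ for every $L$.

These methods use the merged class as a whole. Daskalakis and Golowich [10] learn partial classes with polynomially many oracle calls. When a single hypothesis from each space is perfect, their oracle can be built from separate learners. Under noise it must optimize over all the spaces jointly. In the related setting of multi-group learning, Okoroafor [24] showed that joint optimization can be NP-hard even when separate optimization is easy.

This leaves the question of what can be learned when the learners are separate programs, as they are in [21]. Theorems 13 and 21 answer it. Lower bounds against optimization oracles are known in other models, such as online learning [17].

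## 1.2 Boosting

For one space, taking the convex hull does not change the Rademacher average. This is the basis of margin bounds [19]. It also shows that ensembles shatter at most $O(d/\gamma^2)$ points with margin $\gamma$, a statement related to Elton's theorem [13, 23]. The resulting label complexity $\Theta(d/(\gamma^2\varepsilon))$ is optimal [20]; see also [2, 8].

For several spaces, convex hulls are no longer free: the hulls can have a large intersection even when the spaces share little. Applying the one-space bound $L$ times in succession gives $d(C/\gamma)^{2L}$ shattered points. The correct exponent turns out to be $L+1$.

# Chapter 2. The Division of Labor

In this chapter the division theorem is proved and turned into generalization bounds. Learners are indexed by superscripts, and examples and iterations by subscripts. The usual measurability conditions are assumed.

## 2.1 Preliminaries

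**Definition 1.** The *mutual VC dimension* of $H^1,\dots,H^L$ is the largest size of a set shattered by every $H^l$. In Chapters 2–4 it is at most $d$, where $d\ge1$.

**Definition 2.** A distribution $P$ has *margin* $\gamma>0$ if, for every $l$, some $g^l\in\operatorname{conv}H^l$ satisfies $yg^l(x)\ge\gamma$ almost surely.

Under this condition every learner achieves edge at least $\gamma$ on every normalized weighing of every sample. The ensembles $g^l$ need not be equal.

A *partial class* consists of functions into $\{\pm1,\star\}$, where the value $\star$ always counts as an error. It shatters a set if it realizes all $\pm1$ patterns on that set.

**Theorem 3** (known).

1. [1] *Suppose that a partial class of VC dimension $D$ contains a function of zero error. Then $O((D+\log(1/\delta))/\varepsilon)$ examples suffice to reach error $\varepsilon$ with probability $1-\delta$.*
2. [6, 12] *For $\varepsilon,\delta$ below an absolute constant, learning all functions on $D\ge2$ points requires $\Omega((D+\log(1/\delta))/\varepsilon)$ labeled examples, even when the marginal distribution is known.*

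We use the standard inequalities of Chernoff, Hoeffding, McDiarmid and Pinsker, and the contraction principle for Rademacher averages. Two further tools are needed.

*Harris' inequality* [15]. If $u_1,\dots,u_L$ are nonnegative decreasing functions of a random set with independent memberships, then $\mathbf E\prod_l u_l\ge\prod_l\mathbf Eu_l$.

*Exponential weights* ([14], [7, Theorem 2.2]). For any $c_1,\dots,c_N\in[-1,1]^L$, let $\lambda_t^l\propto\exp(-\eta\sum_{s<t}c_s^l)$, where $\eta=\sqrt{2\ln L/N}$. Then
$$\frac1N\sum_t\sum_l\lambda^l_tc^l_t\le\min_l\frac1N\sum_tc^l_t+\sqrt{\frac{2\ln L}N}.\tag{2.1}$$

## 2.2 Formal Settings

Fix points $x_1,\dots,x_m$, not necessarily distinct, and write $h_i=h(x_i)$. Let $\sigma$ be uniform on $\{\pm1\}^m$.

**Definition 4.**

1. A *division* $\lambda$ assigns to each $i$ a probability vector $(\lambda_i^1,\dots,\lambda_i^L)$. Its *load* is
$$\Psi(\lambda)=\frac1m\sum_{l=1}^L\mathbf E\max_{h\in H^l}\sum_{i=1}^m\lambda_i^l\sigma_ih_i .$$
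2. A *coupling* is a joint distribution of $\sigma$ and hypotheses $h^1\in H^1,\dots,h^L\in H^L$, restricted to the points. Set
$$\Gamma=\max_{\text{couplings}}\ \frac1m\sum_{i=1}^m\min_l\mathbf E[\sigma_ih_i^l].$$

The load measures how much noise the learners can fit on their own shares. The quantity $\Gamma$ measures how much noise they can all fit at the same points.

**Lemma 5.** $\min_\lambda\Psi(\lambda)=\Gamma$.

*Proof.* The matrices $c_i^l=\mathbf E[\sigma_ih_i^l]$ arising from couplings form a polytope. The load $\Psi(\lambda)$ is the maximum of $\frac1m\sum_{i,l}\lambda_i^lc_i^l$ over this polytope. The minimax theorem gives the result. □

To bound $\Gamma$, we relate shattering to unpredictability. For a random hypothesis $h$, a set $T\subseteq[m]$ and any $i\in[m]$, define
$$v_i(T)=\mathbf E\operatorname{Var}(h_i\mid h_{T\setminus\{i\}}).$$
This quantity decreases as $T$ grows, and it does not depend on whether $i\in T$. The next lemma is a coordinate-wise form of Haussler's shifting argument [16].

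**Lemma 6.** *Let $h$ be a random element of $H$, and fix $T$. There is a random set $R\subseteq T$, always shattered by $H$, such that $\Pr(i\in R)\ge v_i(T)/4$ for every $i\in T$.*

*Proof.* Identify sign patterns on $T$ with subsets of $T$, and let $\mu$ be the law of $h_T$. Write $a+i$ for $a\cup\{i\}$ and put
$$e_i(\mu)=\sum_{a\not\ni i}\min\{\mu(a),\mu(a+i)\}.$$
Omitting pairs of zero mass,
$$v_i(T)=\sum_{a\not\ni i}\frac{4\mu(a)\mu(a+i)}{\mu(a)+\mu(a+i)}\le4e_i(\mu).$$

A *shift* in direction $j$ rearranges each pair of masses $\mu(a),\mu(a+j)$ so that the larger one lies on $a$. It leaves $e_j$ unchanged. It cannot decrease $e_i$ for $i\ne j$, because on each square in directions $i,j$,
$$\min(p,q)+\min(p',q')\le\min\{\max(p,p'),\max(q,q')\}+\min(p,p',q,q').$$

A shift also creates no new set shattered by the support of $\mu$. Traces on sets avoiding $j$ do not change. For sets containing $j$, note that if $a+j$ lies in the new support, then both $a$ and $a+j$ lay in the old one.

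A shift that changes the support lowers the total cardinality of its members. After finitely many shifts, the support is therefore closed under taking subsets. Each of its members is then shattered by the support, and hence by $H$. Draw $R$ from the final measure $\mu'$. Then $\Pr(i\in R)\ge e_i(\mu')\ge e_i(\mu)\ge v_i(T)/4$. □

**Corollary 7.** *Let $h^l$ be random elements of $H^l$, with corresponding functions $v_i^l$. Let $T$ contain each $i$ independently, with probability $p_i$. Then*
$$\sum_{i=1}^mp_i\prod_{l=1}^L\mathbf E_Tv_i^l(T)\le4^Ld.$$

*Proof.* For fixed $T$, draw the sets $R^1,\dots,R^L$ of Lemma 6 independently. Their intersection is shattered by all the spaces, so it has at most $d$ elements. Taking its expected size gives $\sum_{i\in T}\prod_lv_i^l(T)\le4^Ld$.

Now average over $T$. The event $i\in T$ is independent of the functions $v^l_i(T)$, and Harris' inequality applies to their product. □

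Thus only a few sampled points can be unpredictable for all the learners at once. The proof of the main theorem samples points at increasing rates. A point is retired as soon as the value of one learner at that point becomes predictable. The argument is a form of chaining with conditional expectations. A different chain of this kind is used for partial classes in [26].

**Theorem 8** (Division theorem). *For any $m$ points,*
$$\min_\lambda\Psi(\lambda)=\Gamma\le68\Big(\frac dm\Big)^{1/(L+1)}.$$

*Proof.* Fix a coupling and a threshold $\alpha>0$. Put
$$b=4^Ld\,\alpha^{1-L},\qquad q_j=\min\{1,2^jb/m\},$$
and let $J\ge0$ be the first index with $q_J=1$.

*Step 1: retiring points.* Define deterministic sets $[m]=A_0\supseteq\dots\supseteq A_J$ recursively. Given $A_j$, let $B_j$ contain each of its elements with probability $q_j$, independently of everything else. Put
$$T_j=B_0\cup\dots\cup B_j,\qquad \bar v^l_{i,j}=\mathbf E\,v_i^l(T_j),$$
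and, for $j<J$,
$$A_{j+1}=\{i\in A_j:\ \bar v^l_{i,j}\ge\alpha\text{ for all }l\}.$$

The set $T_j$ has independent memberships, and it contains each $i\in A_{j+1}$ with probability at least $q_j$. Apply Corollary 7, and bound all factors but one from below by $\alpha$. For every $l$ and every $j<J$, this gives
$$\sum_{i\in A_{j+1}}\bar v^l_{i,j}\le\frac b{q_j}=2^{-j}m.\tag{2.2}$$

*Step 2: the information revealed.* Fix $l$ and suppress it from the notation. Let $B=(B_0,\dots,B_J)$ and $Z_j=(B,h_{T_j})$. Let $K_j$ be the entropy of $h_{T_j}$ given $B$, in nats. Then $K_0\le q_0m\le b$.

The entropy of a sign is at most the square root of its variance. Indeed, $\ln(1+t)\le\sqrt t$ gives $p\ln(1/p)\le\sqrt{p(1-p)}$, while the variance is $4p(1-p)$. The set $B_j$ is independent of $T_{j-1}$. Subadditivity of entropy, followed by Jensen, Cauchy–Schwarz and (2.2), therefore gives for $j\ge1$
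$$K_j-K_{j-1}\le q_j\sum_{i\in A_j}\sqrt{\bar v_{i,j-1}}\le q_j\,m\,2^{-(j-1)/2}\le\sqrt2\,b\,2^{j/2}.$$
Summing, $K_j\le5b\,2^{j/2}$.

Put $s_{i,j}=\mathbf E[\sigma_i\mid Z_j]$, and let $I(\cdot\,;\cdot)$ denote mutual information. The signs $\sigma_i$ are independent of each other and of $B$. By Pinsker's inequality,
$$\sum_i\mathbf Es_{i,j}^2\le2\sum_iI(\sigma_i;Z_j)\le2I(\sigma;Z_j)\le2K_j.\tag{2.3}$$

*Step 3: chaining.* Let $M_{i,j}=\mathbf E[h_i\mid Z_j]$ and $M_{i,-1}=0$, and put $W_{i,j}=M_{i,j}-M_{i,j-1}$. Then $|W_{i,0}|\le1$. For $j\ge1$,
$$\mathbf EW_{i,j}^2\le\mathbf E\operatorname{Var}(h_i\mid Z_{j-1})\le\bar v_{i,j-1}.$$
Since $W_{i,j}$ is a function of $Z_j$, we have $\mathbf E[\sigma_iW_{i,j}]=\mathbf E[s_{i,j}W_{i,j}]$. Cauchy–Schwarz, (2.2) and (2.3) yield
$$\sum_{j=0}^J\sum_{i\in A_j}\big|\mathbf E[\sigma_iW_{i,j}]\big|\le\sqrt{2bm}+\sum_{j\ge1}\sqrt{10b\,2^{j/2}\cdot2^{1-j}m}\le26\sqrt{bm}.\tag{2.4}$$

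*Step 4: summing over the points.* Given $i$, let $j\le J$ be the last index with $i\in A_j$. Some learner $l$ satisfies $\mathbf E\operatorname{Var}(h_i^l\mid Z^l_j)\le\alpha$. For $j<J$ this follows from $i\notin A_{j+1}$. For $j=J$ the variance is zero, because $B_J=A_J$.

The mean absolute deviation of a sign equals its variance, so $\mathbf E|h_i^l-M^l_{i,j}|\le\alpha$. Consequently
$$\mathbf E[\sigma_ih_i^l]\le\alpha+\sum_{t=0}^j\big|\mathbf E[\sigma_iW^l_{i,t}]\big|.$$
Sum over $i$ and use (2.4) once for each learner. This gives $\Gamma\le\alpha+26L\sqrt{b/m}$.

Finally, let $\tau=(d/m)^{1/(L+1)}$ and take $\alpha=16\tau$. Then $\sqrt{b/m}=4\cdot2^{-L}\tau$. Since $L2^{-L}\le1/2$, we obtain $\Gamma\le68\tau$. □

The division can be made into a true partition. Give each point to a learner whose share of it is at least $1/L$. By contraction, the load grows by a factor of at most $L$. In this form the theorem is an approximate analogue, for arbitrary hypothesis spaces, of Edmonds' matroid intersection theorem [11].

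There is also a converse. On a set shattered by all the spaces, every division has load 1. Hence the mutual VC dimension is finite if and only if the optimal load tends to zero uniformly as $m$ grows.

Finally, suppose that $g$ lies in every $\operatorname{conv}H^l$. Then $\sum_i\sigma_ig_i=\sum_l\sum_i\lambda_i^l\sigma_ig_i$. So the theorem also bounds the Rademacher average of $\bigcap_l\operatorname{conv}H^l$ by $68(d/m)^{1/(L+1)}$.

## 2.3 Reduction of labeled examples

A division is chosen from the points alone. It can therefore be fixed before deciding which points are used for training.

**Lemma 9.** *Fix examples $(x_1,y_1),\dots,(x_{2n},y_{2n})$ and a division $\lambda$ of their points. Form $I$ by choosing one index from each pair $\{i,n+i\}$ with independent fair coins. Let $\phi:[-1,1]\to[0,1]$ be $\kappa$-Lipschitz. For a tuple of ensembles $g=(g^1,\dots,g^L)$, put*
$$\ell_i(g)=\sum_l\lambda_i^l\phi(y_ig^l(x_i)),\qquad\Delta=\sup_g\frac1n\Big(\sum_{i\notin I}\ell_i(g)-\sum_{i\in I}\ell_i(g)\Big).$$
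*Then $\mathbf E\Delta\le4\kappa\Psi(\lambda)$, and $\mathbf Ee^{s(\Delta-\mathbf E\Delta)}\le e^{s^2/(2n)}$ for all real $s$.*

*Proof.* For independent uniform signs $\xi_i$, we have $n\Delta=\sup_g\sum_{i\le n}\xi_i(\ell_i-\ell_{n+i})$. Split the supremum in two. By Jensen's inequality, each part has expectation at most
$$\mathbf E\sup_g\sum_{i\le2n}\sigma_i\ell_i(g)=\sum_l\mathbf E\sup_{g^l}\sum_i\sigma_i\lambda_i^l\phi(y_ig^l(x_i))\le2n\kappa\Psi(\lambda).$$
The last step uses contraction, and the fact that a linear function has the same supremum on $H^l$ and on its hull.

Changing one coin changes $\Delta$ by at most $2/n$. The second claim is therefore the exponential form of McDiarmid's inequality. □

For $\theta>0$, let $\phi_\theta(t)=\min\{1,\max\{0,1-t/\theta\}\}$.

**Theorem 10.** *Fix $\theta>0$ and any $P$. With probability at least $1-\delta$ over $n$ examples, all ensembles $g^l\in\operatorname{conv}H^l$ satisfy*
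$$P\big(yg^l(x)\le0\text{ for all }l\big)\le\frac{|\{i:\min_ly_ig^l(x_i)<\theta\}|}n+\frac{272}\theta\Big(\frac dn\Big)^{\frac1{L+1}}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*Proof.* Let
$$F=\sup_g\Big[\mathbf E\min_l\phi_\theta(yg^l(x))-\frac1n\sum_i\max_l\phi_\theta(y_ig^l(x_i))\Big].$$
Replacing the inner expectation by an average over a second sample can only increase $\mathbf EF$. Generate both samples by drawing $2n$ examples and then the set $I$ of Lemma 9. Before drawing $I$, choose an optimal division of the $2n$ points.

Each $\ell_i$ lies between the minimum and the maximum over $l$. Hence $\mathbf EF\le\mathbf E\Delta\le4\mathbf E\Gamma/\theta$, and Theorem 8 bounds $\Gamma$.

Changing one example changes $F$ by at most $1/n$. McDiarmid's inequality and the bounds $\mathbf 1[t\le0]\le\phi_\theta(t)\le\mathbf 1[t<\theta]$ finish the proof. □

The error of each single ensemble is at most this bound plus the probability that the signs of $g^1(x),\dots,g^L(x)$ differ. The latter can be estimated from fresh unlabeled examples. The theorem applies to every training method, including the algorithm of [21] once its ensembles are normalized.

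**Theorem 11.** *If $P$ has margin $\gamma$, then*
$$O\Big(\frac{d(68/\gamma)^{L+1}+\log(1/\delta)}\varepsilon\Big)$$
*labeled examples suffice to reach error $\varepsilon$ with probability $1-\delta$.*

*Proof.* For a tuple of ensembles $g$, define $c_g(x)=y$ if $yg^l(x)\ge\gamma$ for every $l$. If neither label has this property, put $c_g(x)=\star$. Some $c_g$ has zero error.

Suppose that these partial functions shatter $m$ points. Given $\sigma$, choose a tuple $g$ realizing it, and draw each $h^l$ according to the coefficients of $g^l$. In this coupling $\mathbf E[\sigma_ih_i^l]\ge\gamma$ for all $i$ and $l$. Theorem 8 gives $m\le d(68/\gamma)^{L+1}$, and Theorem 3 applies. □

# Chapter 3. The Algorithm

In this chapter we present DivisionBoost, which finds a good division using only calls to the learners. Ordinary boosting keeps a distribution over the examples. DivisionBoost instead keeps, for each example, a distribution over the learners. In every iteration the learners are asked to fit random labels. Each example then moves its weight away from the learners that fitted its label.

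**Algorithm 1: DivisionBoost**

Input: points $x_1,\dots,x_m$ and a number of iterations $N$. Set $\eta=\sqrt{2\ln L/N}$.

1. For $t=1,\dots,N$:
   - (a) For each $i$, set $\lambda^l_{t,i}\propto\exp(-\eta\sum_{s<t}c^l_{s,i})$, normalized over $l$.
   - (b) Draw a fresh uniform $\sigma_t\in\{\pm1\}^m$.
   - (c) Call each learner $l$ with the weights $\lambda_{t,i}^l\sigma_{t,i}$, and receive $h_t^l$.
   - (d) Set $c^l_{t,i}=\sigma_{t,i}h_t^l(x_i)$.
2. Output $\lambda=\frac1N\sum_t\lambda_t$.

To classify a new point, we divide the training points, some unlabeled points and the new point together. Only then are the labels read, and each learner is trained on them once.

**Algorithm 2: Prediction**

Input: a sequence $S$ of $n$ labeled examples, a sequence $U$ of $n$ unlabeled examples, and a point $x$.

1. Replace a uniformly chosen member of $U$ by $x$.
2. For each $i\le n$, put the $i$-th points of $S$ and $U$ in positions $i$ and $n+i$, in random order.
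3. Run Algorithm 1 on these $2n$ points with $N=\lceil2n\ln L\rceil$, and obtain $\lambda$.
4. Call each learner $l$ on the labeled positions with the weights $\lambda_i^ly_i$, and receive $\hat h^l$.
5. Draw $l$ from the probability vector assigned to the position of $x$, and output $\hat h^l(x)$.

A prediction takes $L(N+1)$ calls and $O(nLN)$ further operations. The algorithm does not need to know $d$.

# Chapter 4. Proof of convergence

We first show that DivisionBoost approaches the best division at a rate independent of the spaces and of the number of points. We then treat two scenarios: arbitrary noise, and a positive margin.

**Theorem 12.** *For any points, the output of Algorithm 1 satisfies $\mathbf E\Psi(\lambda)\le\Gamma+\sqrt{2\ln L/N}$.*

*Proof.* The signs $\sigma_t$ are independent of $\lambda_t$, and the learners maximize their edges. Hence $m\,\mathbf E\Psi(\lambda_t)=\mathbf E\sum_{i,l}\lambda_{t,i}^lc_{t,i}^l$. By convexity of $\Psi$, and by (2.1) applied to each $i$,
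$$\mathbf E\Psi(\lambda)\le\frac1m\sum_i\min_l\mathbf E\Big[\frac1N\sum_tc_{t,i}^l\Big]+\sqrt{\frac{2\ln L}N}.$$
For an independent uniform $t\in[N]$, the tuple $(\sigma_t,h^1_t,\dots,h_t^L)$ is a coupling. The first term is therefore at most $\Gamma$. □

Put $\rho=69(d/n)^{1/(L+1)}$. By Theorems 8 and 12, step 3 of Algorithm 2 satisfies $\mathbf E\Psi(\lambda)\le\rho$ for every fixed sequence of points.

Under noise we compete with
$$\mathrm{opt}=\inf_{h^1\in H^1,\dots,h^L\in H^L}P\big(h^l(x)\ne y\text{ for some }l\big).$$
This is at most the error of any classifier that all the spaces can represent almost surely.

**Theorem 13.** *For every $P$, the expected error of Algorithm 2 is at most*
$$\mathrm{opt}+138\,(d/n)^{1/(L+1)}.$$
*Suppose moreover that $n$ independent unlabeled samples $U$ are stored, and that each prediction uses one of them at random. Then, with probability at least $1-\delta$ over the data, the resulting randomized classifier has error at most this bound plus $3\sqrt{\ln(3/\delta)/n}$.*

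*Proof.* Give the unlabeled examples and the test point their unseen labels. Let $z$ be the sequence of $2n$ examples after step 2, and let $I$ be the set of positions of $S$. By exchangeability, $z$ and $I$ are independent. Given both, the test position is uniform outside $I$. The division depends only on $z$ and the coins of Algorithm 1.

Lemma 9 therefore applies conditionally on $z$ and these coins. Use it with $\phi(t)=(1-t)/2$. The conditional mean $\bar\Delta$ of $\Delta$ is then at most $2\Psi(\lambda)$.

Fix a tuple $h$, and let $\hat e(h)$ be the fraction of $S$ on which some $h^l$ errs. Step 4 minimizes $\sum_{i\in I}\ell_i$, so
$$\frac1n\sum_{i\in I}\ell_i(\hat h)\le\frac1n\sum_{i\in I}\ell_i(h)\le\hat e(h).$$
Let $r(S)$ be the probability of error given $S$. Then
$$r(S)=\mathbf E\Big[\frac1n\sum_{i\notin I}\ell_i(\hat h)\,\Big|\,S\Big]\le\hat e(h)+\mathbf E[\Delta\mid S]\le\hat e(h)+2\rho+Y,$$
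where $Y=\mathbf E[\Delta-\bar\Delta\mid S]$. The last inequality holds because the coins of Algorithm 1 are independent of $(z,I)$, which determines $S$. Since $\mathbf EY=0$, the first claim follows.

For the second claim, put $u=\sqrt{\ln(3/\delta)/(2n)}$. Jensen's inequality and Lemma 9 give $\mathbf Ee^{sY}\le e^{s^2/(2n)}$. Hence $Y\le2u$ except with probability $\delta/3$.

By Hoeffding's inequality, $\hat e(h)$ exceeds its mean by more than $u$ with probability at most $\delta/3$. Given $S$, the errors obtained from the $n$ stored samples are independent, lie in $[0,1]$ and have mean $r(S)$. Their average exceeds $r(S)+u$ with probability at most $\delta/3$.

The total deviation is $4u<3\sqrt{\ln(3/\delta)/n}$. It remains to fix $h$ close enough to the infimum. □

As a special case, take $L=2$ and suppose that the labels come from $H^1$. Then opt is the best error in $H^2$. So Algorithm 2 solves the comparative learning problem of [18] with $O(d/\varepsilon^3)$ labels, using only separate learners.

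**Theorem 14.** *Suppose that $P$ has margin $\gamma$, and let $n\ge n_0=\lceil d(4416/\gamma)^{L+1}\rceil$. Given $d$ and $\gamma$, there is an algorithm that uses $n$ labeled examples and, with probability at least $1-\delta$, has error*
$$O\Big(\frac{n_0\log^2n+\log(1/\delta)}n\Big).$$
*Its training and its predictions take polynomially many calls and operations.*

*Proof.* We use the standard boosting guarantee [14], which is (2.1) applied to examples in place of learners. If edge $\gamma'$ is attained on every weighing of $n$ examples, then an average of $O(\gamma'^{-2}\log n)$ returned hypotheses has margin $\gamma'/2$ on all of them.

Run Algorithm 2 with samples of size $n_0$, with one change. In step 4, boost each learner separately until its ensemble has margin $\gamma/2$ on all of $S$, and predict with the sign of that ensemble. Apply Lemma 9 with $\phi_{\gamma/2}$, as in the previous proof. The training loss is zero, so the expected error is at most
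$$\frac8\gamma\cdot69\Big(\frac d{n_0}\Big)^{1/(L+1)}\le\frac18.$$

Every weighing of the $n$ examples is a distribution with margin $\gamma$. Draw $2n_0$ examples from it, and draw a seed that fixes all coins of the modified algorithm. This defines a deterministic classifier. With probability at least $1/2$, its weighted error is at most $1/4$.

Boost these classifiers for $R=O(\log n)$ rounds. Allow $K=\lceil\log_2(2R/\delta)\rceil$ attempts per round, with all seeds drawn in advance. With probability at least $1-\delta/2$, their majority is correct on the whole sample.

We finish with the compression argument of [22]. We may assume that $2n_0R\le n/2$ and $\log(1/\delta)\le n$, since the claim is otherwise trivial. Given the seeds, the output has at most $n^{2n_0R}K^R$ descriptions by example indices and attempt numbers. Each description defines a classifier independent of at least $n/2$ of the examples. The probability that one of them has error above $\varepsilon$ and is correct on the sample is at most $n^{2n_0R}K^Re^{-\varepsilon n/2}$. Setting this equal to $\delta/2$ gives the result. □

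# Chapter 5. Lower bounds

In this chapter a single artificial problem is used to show that the exponent $L+1$ cannot be improved.

## 5.1 A toy problem

The example space is a grid of cells. Each of the first $L-1$ learners can memorize one slab of the grid, in its own direction. The last learner can fit a little in every cell.

**Definition 15.** Let $k$ be a power of two, and let $r\ge2$ and $M\ge k$ be integers. Put $\mathcal X=[r]^{L-1}\times[M]$, and assume that $|\mathcal X|\le2^k$.

1. An *$l$-slab* is obtained by fixing coordinate $l<L$. A *cell* is obtained by fixing the first $L-1$ coordinates.
2. For a class $F$, let $F^+$ consist of the functions that differ from some member of $F$ on at most $k$ points.
3. Embed $\mathcal X$ in the field with $2^k$ elements. For a polynomial $p$ of degree at most 3, read a pair $(\pi(x),\chi(x))\in[k]\times\{\pm1\}$ from the first $1+\log_2k$ bits of $p(x)$. Let $G$ consist of the functions $x\mapsto s_{\pi(x)}\chi(x)$, for all such $p$ and all $s\in\{\pm1\}^k$.
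4. For $l<L$, let $F^l$ consist of the functions that are constant outside some $l$-slab. Let $F^L$ consist of the functions that coincide on each cell with some member of $G^+$, which may depend on the cell.
5. Put $H_0^l=(F^l\cup G)^+$. For $f\in\{\pm1\}^{\mathcal X}$, put $H_f^l=H_0^l\cup\{f,-f\}$.

All these classes are closed under negation, and $|G|\le2^{5k}$. For a uniformly random $p$, the pairs $(\pi(x),\chi(x))$ are uniform and 4-wise independent.

For $w\in\mathbb R^{\mathcal X}$, write $\|w\|_F=\max_{h\in F}\langle w,h\rangle$. Split $w=w_{\rm top}+w'$, where $w_{\rm top}$ keeps the $k$ entries of largest absolute value. Let $a$ be the smallest of these $k$ absolute values. Correcting the top $k$ points shows that
$$\|w\|_{F^+}\ge\|w_{\rm top}\|_1+\|w'\|_F.\tag{5.1}$$

**Lemma 16.** $\|w'\|_G\ge\frac12\big(\sqrt k\,\|w'\|_2-ka\big)$.

*Proof.* We use the fourth moment method [4]. The left side is nonnegative, so assume that $V=\|w'\|_2^2/k>a^2$. For a random polynomial, put $Z_j=\sum_xw'(x)\chi(x)\mathbf 1[\pi(x)=j]$. By 4-wise independence,
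$$\mathbf EZ_j^2=V,\qquad\mathbf EZ_j^4\le3V^2+a^2V\le4V^2.$$
Hölder's inequality gives $\mathbf E|Z_j|\ge V^{3/2}/(4V^2)^{1/2}=\sqrt V/2$. Choosing $s_j$ to be the sign of $Z_j$, we obtain $\|w'\|_G\ge\sum_j\mathbf E|Z_j|\ge\frac12\sqrt k\,\|w'\|_2$. □

**Lemma 17.** *Every $\operatorname{conv}F^l$ contains the set*
$$\mathcal K=\big\{\mu:\ \|\mu\|_\infty\le1/r,\ \text{ and }\ \|\mu|_C\|_2\le\sqrt k/2\text{ for every cell }C\big\}.$$

*Proof.* Let $l<L$. The vector equal to $r\mu$ on one $l$-slab and to zero elsewhere lies in $\operatorname{conv}F^l$. The average of these $r$ vectors is $\mu$.

For $l=L$, the hull is a product over the cells. It therefore suffices to show that $\nu\in\operatorname{conv}G^+$ whenever $\|\nu\|_\infty\le1/2$ and $\|\nu\|_2\le\sqrt k/2$. Since $ka\le\|w_{\rm top}\|_1$, Lemma 16 and (5.1) give, for every $w$,
$$\langle w,\nu\rangle\le\tfrac12\|w_{\rm top}\|_1+\tfrac12\sqrt k\,\|w'\|_2\le\|w\|_{G^+}.$$
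Thus no hyperplane separates $\nu$ from $\operatorname{conv}G^+$. □

**Lemma 18.** *For every $f$, the mutual VC dimension of $H_f^1,\dots,H_f^L$ is at most $15kL$.*

*Proof.* A Hamming ball of radius $t$ on $u$ points has at most $4^t(5/4)^u\le4^t2^{u/3}$ elements.

Let $A$ be shattered by all the spaces, and fix $l<L$. Let $u$ be the least number of points of $A$ outside an $l$-slab. Each of the $r\le2^k$ slabs accounts for at most $2^{2k+1}2^{|A|-2u/3}$ patterns of $(F^l)^+$ on $A$. The class $G^+$ accounts for at most $2^{7k+|A|/3}$ patterns, and $\pm f$ for at most two. Since $u\le|A|$,
$$2^{|A|}\le(2^{3k+1}+2^{7k}+2)\,2^{|A|-2u/3}\le2^{8k+|A|-2u/3}.$$
Hence $u\le12k$. It follows that all but $12k(L-1)$ points of $A$ lie in a single cell.

On that cell, every member of $H^L_0$ is within distance $2k$ of $G$. If the cell contains $t$ points of $A$, then $2^t\le2^{9k+t/3}+2\le2^{10k+t/3}$. Therefore $t\le15k$, and $|A|\le15kL$. □

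## 5.2 Boosting several learners

**Theorem 19.** *Let $0<\gamma\le1/2$ and $d\ge90L^2\log_2(1/\gamma)$. There are spaces of mutual VC dimension at most $d$, on a domain of size $D\ge d(16\gamma)^{-(L+1)}$, for which every labeling of the domain has margin $\gamma$.*

*Consequently, for small $\varepsilon$ and $\delta$, learning with margin $\gamma$ requires $\Omega((D+\log(1/\delta))/\varepsilon)$ labels. This holds even with unlimited computation and unlabeled examples.*

*Proof.* Let $k$ be the largest power of two not exceeding $d/(15L)$. Then $k>d/(30L)\ge3L\log_2(1/\gamma)$, and in particular $k\ge8$. Take $r=\lfloor1/\gamma\rfloor$ and $M=kr^2/4$. The domain has size
$$D=\frac k4\,r^{L+1}\le2^{k/2}\,2^{k/2},$$
as Definition 15 requires. Moreover,
$$D\ge\frac d{120L}(2\gamma)^{-(L+1)}\ge d(16\gamma)^{-(L+1)}.$$

Every vector in $\{\pm\gamma\}^{\mathcal X}$ lies in $\mathcal K$. By Lemmas 17 and 18, the spaces $H_0^l$ have the stated properties. The bound on labels follows from Theorem 3. □

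On this domain, $\Gamma\ge\gamma\ge\frac1{16}(d/D)^{1/(L+1)}$. The same lower bound holds for the Rademacher average of the intersection of the hulls. Theorem 8 is therefore sharp up to an absolute constant.

## 5.3 The price of separate learners

A *procedure* receives $n$ labeled examples and a test point, and predicts a label. It may use randomness, unlimited computation and unlimited unlabeled examples. It reaches the spaces only through calls, each of which returns the whole hypothesis. Calls made in training and in prediction are counted together.

The idea is to put the target in every space in such a way that no learner ever has a reason to return it.

**Lemma 20.** *Let $f$ have independent $\pm1$ coordinates and mean $\mu$, where $2\mu\in\mathcal K$. For every fixed $w$ and $l$,*
$$\Pr\big(\langle w,f\rangle>\|w\|_{H_0^l}\big)\le2e^{-k/32}.$$

*Proof.* Use (5.1), and bound the maximum of $\|w'\|_{F^l}$ and $\|w'\|_G$ from below by their average. Lemmas 16 and 17 give
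$$\|w\|_{H^l_0}\ge\Big(\|w_{\rm top}\|_1-\frac{ka}4\Big)+\Big(\langle w',\mu\rangle+\frac{\sqrt k}4\|w'\|_2\Big).\tag{5.2}$$
By Hoeffding's inequality, $\langle w',f\rangle$ exceeds the second bracket with probability at most $e^{-k/32}$.

Since $\|\mu\|_\infty\le1/4$, the value of $f$ at each top point differs from the sign of $w$ with probability at least $3/8$. Except with probability $e^{-k/8}$, this happens at $k/8$ points or more. Each such point loses at least $2a$. In that case $\langle w_{\rm top},f\rangle$ is at most the first bracket in (5.2). □

**Theorem 21.** *Let $n\ge d\ge120L(L+\log_2n)$. Consider any procedure making at most $Q=\frac1{32}e^{d/(960L)}$ calls. There are learners whose spaces have mutual VC dimension at most $d$, and a distribution $P$, on which its expected error is at least*
$$\mathrm{opt}+\frac1{72}\Big(\frac dn\Big)^{1/(L+1)}.$$
*Here the marginal of $P$ is uniform on a known finite set. The labels are those of a function belonging to all the spaces, flipped independently with a fixed probability.*

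*Proof.* Let $k$ again be the largest power of two not exceeding $d/(15L)$. Put
$$r=\big\lceil8(n/d)^{1/(L+1)}\big\rceil\le9(n/d)^{1/(L+1)},\qquad M=8n^2,\qquad\beta=\frac1{2r}.$$
Since $k>4(L+\log_2n)$, we have $|\mathcal X|\le9^Ln^3\le2^k$. Since $8^L\ge30L$, we also have $kr^{L+1}\ge8n$.

Draw $f$ uniformly from $\{\pm1\}^{\mathcal X}$, and use the spaces $H_f^l$. Their mutual VC dimension is at most $d$ by Lemma 18. Let $x$ be uniform, and let $\mathbf E[y\mid x]=\beta f(x)$. Then $\mathrm{opt}=(1-\beta)/2$.

A call amounts to a vector $w\in\mathbb R^{\mathcal X}$. For each $l$ and $w$, fix a maximizer in $H_0^l$, independently of $f$. Learner $l$ returns this maximizer, unless $f$ or $-f$ has a strictly larger edge.

Let $\mathcal E$ be the event that the $n$ training points and the test point are all distinct, and that no cell contains more than $kr^2/4$ training points. A repetition has probability at most $n^2/M=1/8$. The expected number of training points in a cell is $n/r^{L-1}\le kr^2/8$. By Chernoff's bound, some cell is overfull with probability at most $2^ke^{-kr^2/24}\le1/8$. Thus $\Pr(\mathcal E)\ge3/4$.

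Condition on the training sample, the test point, the unlabeled examples and the coins of the procedure, and suppose that $\mathcal E$ holds. The coordinates of $f$ remain independent. Their mean $\mu$ equals $\beta y_i$ at the training points and zero elsewhere. In particular, $2\mu\in\mathcal K$.

Consider the run in which all calls are answered by the fixed maximizers in $H_0^l$. Under our conditioning, its calls and its prediction are fixed. That prediction has zero correlation with the value of $f$ at the test point.

The actual run is identical unless $f$ or $-f$ wins one of these fixed calls. By Lemma 20, applied to $w$ and to $-w$, this has probability at most $4Qe^{-k/32}\le1/8$. The actual prediction $\hat y$ therefore satisfies
$$\mathbf E[f(x)\hat y]\le\Pr(\mathcal E^c)+2\cdot\tfrac18\le\tfrac12.$$
Its expected error is
$$\frac{1-\beta\,\mathbf E[f(x)\hat y]}2\ge\mathrm{opt}+\frac\beta4=\mathrm{opt}+\frac1{8r}.$$
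This holds on average over $f$, and hence for some $f$. The upper bound on $r$ completes the proof. □

# Chapter 6. Summary and Conclusions

We have shown that a group of learners has finite mutual VC dimension exactly when the examples can be divided among them so that each can fit little noise on its own share. The optimal load is of order $(d/n)^{1/(L+1)}$ in the worst case. A nearly optimal division can be found without labels, by boosting on random signs.

The same exponent governs two different costs. For boosting, the factor $\gamma^{-(L+1)}$ is a statistical necessity. Under noise, the factor $\varepsilon^{-(L+1)}$ is a computational one: full knowledge of the spaces allows $O(d/\varepsilon^2)$ labels, while efficient use of separate learners takes $d\,(\Theta(1)/\varepsilon)^{L+1}$. For a small fixed $\varepsilon$, this gap is exponential in the number of learners.

Several questions remain.

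1. The bounds on labels match up to a factor $C^L$. The exact base is unknown, and it matters when there are many learners and little noise.
2. The lower bounds concern the worst distribution. On particular distributions, such as those with independent views, agreement on unlabeled examples can save much more. A sharp theory for each distribution is still missing.
3. Theorem 21 treats the learners as black boxes. It is open whether the same gap holds for explicit spaces under a standard complexity assumption.
4. Algorithm 2 calls the learners for every prediction. It would be useful to obtain the same rate with a classifier that makes no calls after training.
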